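# A-QUASICONVEX POLYNOMIALS AND THE COMPONENTS OF THEIR PERTURBATION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the largest set $A$ for which a polynomial on $\mathbb R^n$ is $A$-quasiconvex. Its connected components are convex, and we ask how many there can be. For even degree $d\ge4$, we show that the maximal number lies between $\max\{d/8,2^{1/4}\}^{n^2}$ and $(6d)^{n^2}$. Hence it is of exact order $d^{n^2}$ for fixed $n$, and it is $2^{\Theta(n^2)}$ for fixed $d$. For $n\geq 2$, we give a quartic whose components are in bijection with the Boolean threshold functions of $n-1$ variables. Additionally, we show that the maximal number for quartics in two variables is seven.

2020 *Mathematics Subject Classification.* 26B25, 14P10, 52C35.

*Key words and phrases.* $A$-quasiconvexity, polynomial, linear perturbation, hyperplane arrangement, threshold function.

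## 1. Introduction

Convexity survives the addition of a linear function, whereas quasiconvexity may be destroyed by it. For a function $f$ on $\mathbb R^n$, this difference is recorded by the set
$$Q(f)=\{v\in\mathbb R^n\mid f-\langle v,\cdot\rangle\text{ is quasiconvex}\}.$$
By a theorem of Crouzeix [8], $Q(f)=\mathbb R^n$ exactly when $f$ is convex.

Several classes of functions are defined by asking $Q(f)$ to contain a given set. In [6, 14], Phu and An, and Barron, Goebel and Jensen, study the case of a ball centered at the origin. In [10], Khanh and Lassonde show that a line through the origin already forces convexity, under a mild condition at the boundary of the domain. Arbitrary sets are considered by Apetrii [2]. In [11], Kuroiwa, Popovici and Suzuki call $f$ *$A$-quasiconvex* if $A\subset Q(f)$, and characterize this property by subdifferentials. They observe that it does not pass from $A$ to the convex hull of $A$. Their example is
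$$f(x)=\frac{x^4}{4}+\frac{x^3}{3},\qquad Q(f)=(-\infty,0]\cup\Big[\frac4{27},\infty\Big).\tag{1.1}$$

In (1.1), the set $Q(f)$ consists of two convex pieces. We ask how many pieces there can be for a polynomial of degree $d$ in $n$ variables. Let $N(n,d)$ denote the maximal number of connected components of $Q(f)$ for such polynomials. A polynomial has at most $(d-1)^n$ nondegenerate critical points, and one might expect an answer of similar size. We prove instead that
$$\max\{d/8,\,2^{1/4}\}^{n^2}\le N(n,d)\le(6d)^{n^2}\quad\text{for all }n\ge1\text{ and all even }d\ge4.\tag{1.2}$$
For odd $d$ and for $d=2$, we have $N(n,d)=1$.

To our knowledge, $N(n,d)$ has not been studied before. The closest results are the following. In [1], Ahmadi, Olshevsky, Parrilo and Tsitsiklis describe quasiconvex polynomials of odd degree, and show that quasiconvexity is NP-hard to decide in even degree at least four. General estimates for projections of semialgebraic sets [9] lead, for fixed $n$, to an upper bound $d^{O(n^2)}$, but they give neither the exact exponent nor examples. Arnold's problem on Hessian curves concerns a related count in the space of the variable $x$, and Bertrand and Brugallé [7] construct such curves with about $d^2$ ovals. Our count takes place in the dual space. There, each component of the set of pairs of a point and a direction of negative curvature contributes one hyperplane, and about $d^n$ hyperplanes can produce about $d^{n^2}$ cells.

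The paper is arranged as follows. Section 2 collects notation and elementary tools. In Section 3, we describe the components of $Q(f)$ and prove (1.2). In Section 4, we apply the results to convex hulls, determine $N(2,4)$, and bound from below the size of a description of $Q(f)$ by polynomial inequalities.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\operatorname{co}A$ for the convex hull of $A$. A function $f:\mathbb R^n\to\mathbb R$ is quasiconvex if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$. The word *component* means connected component.

Let $f$ be of class $C^2$. We put $\nabla^2f(x)[y]=\langle\nabla^2f(x)y,y\rangle$, and for $y\ne0$ we define the hyperplane
$$H_f(x,y)=\{v\in\mathbb R^n\mid\langle v-\nabla f(x),y\rangle=0\}.$$
This hyperplane and the sign of $\nabla^2f(x)[y]$ depend on $y$ only through the line $\mathbb Ry$. We use the same letter for $y$ and for this point of the real projective space $\mathbb P^{n-1}$, and put
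$$\Omega(f)=\{(x,y)\in\mathbb R^n\times\mathbb P^{n-1}\mid\nabla^2f(x)[y]<0\}.$$
We need the classical first and second order conditions for quasiconvexity, see [3], in the following form.

**Proposition 2.1.** *Let $f$ be a $C^2$ function on $\mathbb R^n$. Then the following statements hold:*

(i) *$v\notin Q(f)$ if and only if there exist $x,y\in\mathbb R^n$ and $t_1<t_2$ such that*
$$\langle\nabla f(x+t_1y),y\rangle>\langle v,y\rangle>\langle\nabla f(x+t_2y),y\rangle,$$

(ii) *if $(x,y)\in\Omega(f)$, then $H_f(x,y)\cap Q(f)=\emptyset$,*

(iii) *if $v\notin Q(f)$, then $v\in H_f(x,y)$ for some $x$ and $y\neq0$ with $\nabla^2f(x)[y]\le0$.*

*Proof.* We have $v\notin Q(f)$ if and only if, on some segment, the maximum of $f-\langle v,\cdot\rangle$ exceeds its values at both ends. The inequalities in (i) imply this, and the converse follows from the mean value theorem. A maximizer on such a segment gives (iii). In (ii), if $v\in H_f(x,y)$, then $f-\langle v,\cdot\rangle$ has a strict local maximum at $x$ along $x+\mathbb Ry$. □

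The *cells* of a finite family of hyperplanes are the components of the complement of their union. We recall the standard bound for their number.

**Proposition 2.2** (see [4, Lemma 2.2])**.** *A family of $\mu$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i=0}^n\binom\mu i\le(\mu+1)^n$ cells.*

A *threshold function* of $m$ variables is a map $\{-1,1\}^m\to\{-1,1\}$ of the form $\xi\mapsto\operatorname{sgn}(a+\langle\xi,w\rangle)$. Their number $T_m$ is the number of cells of the $2^m$ hyperplanes $a+\langle\xi,w\rangle=0$ in $\mathbb R\times\mathbb R^m$. For example, $T_1=4$, $T_2=14$ and $T_3=104$.

**Proposition 2.3** ([13, 16], see also [4])**.** *We have $T_m\ge(2^{m-1}+1)T_{m-1}$ for $m\geq2$, and $(\log_2T_m)/m^2\to1$ as $m\to\infty$.*

In particular, for $n\ge2$,
$$\log_2T_{n-1}\ge2+\frac{(n-1)(n-2)}2\ge\frac{n^2}4.\tag{2.1}$$

The next lemma is a weighted form of the critical point method in [12]. For more general bounds involving several degrees, see [5].

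**Lemma 2.4.** *Let $F$ be a real polynomial in $z_1,\dots,z_p$, and let $e_1,\dots,e_p$ be positive even integers. Assume that $\sum_i\alpha_i/e_i<1$ for each monomial $z^\alpha$ of $F$. Then $\{F<0\}$ has at most $\prod_i(e_i-1)$ components.*

*Proof.* Call $\sum_i\alpha_i/e_i$ the weight of $z^\alpha$, and put $\Psi=\sum_iz_i^{e_i}$. Since $|z_i|\le\Psi^{1/e_i}$, we have $F=o(\Psi)$ at infinity.

Take finitely many components of $\{F<0\}$. Choose $\varepsilon>0$ so small that $G=F+\varepsilon\Psi$ is negative at some point of each of them. The function $G$ tends to $\infty$ at infinity, and it is nonnegative on the boundaries of these components. Hence each of them contains a local minimizer of $G$.

The derivative $\partial G/\partial z_i$ is the sum of $\varepsilon e_iz_i^{e_i-1}$ and monomials of smaller weight. By induction on the weight, every polynomial agrees on the critical set of $G$ with a linear combination of the monomials $z^\alpha$ satisfying $\alpha_i\le e_i-2$ for all $i$. There are $\prod_i(e_i-1)$ such monomials. Since polynomials take arbitrary values on a finite set, $G$ has at most $\prod_i(e_i-1)$ critical points. □

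## 3. The components of $Q(f)$ and their number

In this section, we first describe the components of $Q(f)$ and derive the upper bound. We then give two constructions, one for many variables and one for high degree.

The convexity of the components is elementary. It is close to the half-space argument in the proof of [11, Theorem 3.4], and to known facts on complements of unions of hyperplanes, see [15]. The point of the following theorem is that one hyperplane for each component of $\Omega(f)$ is enough to distinguish them.

**Theorem 3.1.** *Let $f$ be a $C^2$ function on $\mathbb R^n$. Choose one point $(x_i,y_i)$, $i\in I$, in each component of $\Omega(f)$, and put $H_i=H_f(x_i,y_i)$. For $v,v'\in Q(f)$, the following statements are equivalent:*

(i) *$[v,v']\subset Q(f)$,*

(ii) *$v$ and $v'$ belong to the same component of $Q(f)$,*

(iii) *for each $i\in I$, $v$ and $v'$ lie on the same side of $H_i$.*

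*In particular, each component of $Q(f)$ is convex.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Proposition 2.1 (ii).

Assume that some $u\in[v,v']$ does not belong to $Q(f)$. By Proposition 2.1 (i), there exist $x$, $y$ and $t_1<t_2$ such that $\varphi(t)=f(x+ty)$ satisfies $\varphi'(t_1)>\langle u,y\rangle>\varphi'(t_2)$. By the same statement, the open interval $J=(\varphi'(t_2),\varphi'(t_1))$ contains neither $\langle v,y\rangle$ nor $\langle v',y\rangle$. Since $\langle u,y\rangle\in J$, these two numbers lie on opposite sides of $J$.

Let $t_3$ be the last point of $[t_1,t_2]$ at which $\varphi'=\varphi'(t_1)$. Let $t_4$ be the first point after $t_3$ at which $\varphi'=\varphi'(t_2)$. Then $\varphi'$ maps $(t_3,t_4)$ into $J$, and $\varphi''(t)<0$ for some $t\in(t_3,t_4)$. Hence $(x+ty,y)\in\Omega(f)$, and the function
$$(z,\eta)\mapsto\langle v-\nabla f(z),\eta\rangle\,\langle v'-\nabla f(z),\eta\rangle/\|\eta\|^2$$
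is negative at this point. By Proposition 2.1 (ii), this continuous function has no zero on $\Omega(f)$. It is therefore negative on a whole component of $\Omega(f)$, and so at some $(x_i,y_i)$. Thus (iii) fails. □

**Theorem 3.2.** *Let $f$ be a polynomial of degree $d\ge2$ on $\mathbb R^n$. Then $\Omega(f)$ has at most $(6d-9)^n$ components, and $Q(f)$ has at most $(6d)^{n^2}$ components.*

*Proof.* The polynomial $F(x,y)=\nabla^2f(x)[y]$ has degree at most $d-2$ in $x$ and is quadratic in $y$. Apply Lemma 2.4 with the exponent $2d-2$ for each $x_i$ and the exponent $4$ for each $y_i$. This is allowed since $\frac{d-2}{2d-2}+\frac24<1$. Hence $\{F<0\}$ has at most $(3(2d-3))^n$ components, and so does its continuous image $\Omega(f)$.

By Theorem 3.1, each cell of the hyperplanes $H_i$ contains at most one component of $Q(f)$, and each component lies in a cell. Proposition 2.2 gives the bound $((6d-9)^n+1)^n\le(6d)^{n^2}$. □

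Next, we turn to lower bounds. From now on $m=n-1$. We write points as $X=(s,x)\in\mathbb R\times\mathbb R^m$, and elements of the dual space as $(a,w)\in\mathbb R\times\mathbb R^m$.

**Lemma 3.3.** *Let $g$ be a polynomial such that $\nabla^2g(X)[(0,y)]>0$ for all $X$ and all $y\in\mathbb R^m\setminus\{0\}$. Assume that $B(X,y)=\nabla^2g(X)[(1,y)]$ is nonnegative, has bounded lower level sets, and has finitely many zeros $(X_i,y_i)$. Let $K$ be the number of cells of the hyperplanes $H_g(X_i,(1,y_i))$. For even $d\ge4$, put*
$$f_\delta(X)=g(X)-\delta s^2+\delta^2\|X\|^d.\tag{3.1}$$
*Then, for all small $\delta>0$, $Q(f_\delta)$ has at least $K$ components with nonempty interior.*

*Proof.* Choose a closed ball in each cell, and let $V$ be their union. Since $\|X\|^d$ is convex, the conditions $\nabla^2f_\delta(X)[Y]\le0$ and $Y\ne0$ imply that $Y$ is a multiple of some $(1,y)$ with $B(X,y)\le2\delta$. As $\delta\to0$, the compact sets $\{B\le2\delta\}$ decrease to $\{B=0\}$.

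The expression $\langle v-\nabla f_\delta(X),(1,y)\rangle$ is continuous in all its variables, including $\delta$. It has no zero with $\delta=0$, $v\in V$ and $B(X,y)=0$. By compactness, for small $\delta$ it has no zero with $v\in V$ and $B(X,y)\le2\delta$, and at each $(X_i,y_i)$ it has the same sign as for $\delta=0$. Hence $V\subset Q(f_\delta)$ by Proposition 2.1 (iii), and any two of the balls are strictly separated by some $H_{f_\delta}(X_i,(1,y_i))$.

These hyperplanes do not meet $Q(f_\delta)$, because $\nabla^2f_\delta(X_i)[(1,y_i)]=-2\delta+O(\delta^2)<0$. So the balls lie in distinct components. □

Our first construction uses the following quartic in two variables:
$$R(s,r)=r^4+6(3s^2-4s+3)r^2+16s^4-16s^3+6s^2.$$
Its second derivatives are
$$R_{ss}=12\big(3r^2+(4s-1)^2\big),\quad R_{sr}=12r(6s-4),\quad R_{rr}=12(r^2+3s^2-4s+3)>0.$$
Expanding the squares below, we see that $\nabla^2R(s,r)[(1,\rho)]=12\,b(s,r,\rho)$, where
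$$b(s,r,\rho)=(r\rho+4s-1)^2+2(r-\rho+s\rho)^2+(r-\rho)^2+s^2\rho^2.\tag{3.2}$$
On a lower level set of $b$, the quantities $r-\rho$, $s\rho$ and $r\rho+4s$ are bounded. If $|\rho|\to\infty$ on this set, then $s\to0$ and $r\rho\to\infty$, which is impossible. So $\rho$, $r$ and $s$ are bounded there.

The zeros of $b$ are given by $r=\rho$, $sr=0$ and $r^2=1-4s$. They are $(0,1,1)$, $(0,-1,-1)$ and $(\frac14,0,0)$. We also have
$$\nabla R(0,\pm1)=(-24,\pm40),\qquad\nabla R(\tfrac14,0)=(1,0).\tag{3.3}$$

**Theorem 3.4.** *Let $n\ge2$, let $d\ge4$ be even, and put*
$$f_\delta(s,x)=\sum_{j=1}^{n-1}R(s,x_j)+s^4-\delta s^2+\delta^2\|(s,x)\|^d.$$
*Then, for all small $\delta>0$, $Q(f_\delta)$ has exactly $T_{n-1}$ components, one for each threshold function of $n-1$ variables. All of them have nonempty interior.*

*Proof.* Let $g=\sum_jR(s,x_j)+s^4$. Then $\nabla^2g(X)[(0,y)]>0$ for $y\neq0$, and
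$$B(X,y)=12s^2+12\sum_{j=1}^mb(s,x_j,y_j).$$
This function has bounded lower level sets. Its zeros are given by $s=0$ and $x=y=\xi\in\{-1,1\}^m$. By (3.3), the corresponding hyperplanes are $a+\langle\xi,w\rangle=16m$, and they have $T_m$ cells. By Lemma 3.3, $Q(f_\delta)$ has at least $T_m$ components with nonempty interior.

We show that there are no others. The function $B$ is a positive combination of squares, among them the squares of $s$, $x_j-y_j$ and $x_jy_j+4s-1$. At each zero of $B$, these $2m+1$ functions have linearly independent differentials. Hence the Hessian of $B$ is positive definite on small disjoint closed balls $U_\xi$ centered at the zeros.

For small $\delta$, the function $B_\delta(X,y)=\nabla^2f_\delta(X)[(1,y)]$ is therefore convex on each $U_\xi$, and it is negative at the centers. It is positive outside these balls, since $B_\delta\ge B-2\delta$. Thus $\Omega(f_\delta)$, which is homeomorphic to $\{B_\delta<0\}$, has exactly $2^m$ components. They are represented by the pairs $((0,\xi),(1,\xi))$, whose hyperplanes are
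$$a+\langle\xi,w\rangle=16m+\delta^2d\,m^{d/2},\qquad\xi\in\{-1,1\}^m.$$
The right-hand side does not depend on $\xi$, so the cells correspond to the threshold functions. By Theorem 3.1, each cell contains at most one component of $Q(f_\delta)$. This completes the proof. □

Our second construction gives the growth in $d$.

**Theorem 3.5.** *Let $n\ge2$, $k\ge3$ and $1\le l\le k-1$ be integers. Then there exists a polynomial $f$ of degree $d=2k+2$ on $\mathbb R^n$ such that $Q(f)$ has at least*
$$k^n\,l^{\,n-1}(k-l)^{(n-1)^2}\tag{3.4}$$
*components with nonempty interior.*

*Proof.* At first, we define the polynomial. Let $Z=\{1,\dots,k\}$ and $P(t)=\prod_{z\in Z}(t-z)$. Take polynomials $\Pi$ and $q$ with
$$\Pi''=P^2,\qquad q''=1+P^2,$$
and an integer $L>\max\{k,\Pi'(k)-\Pi'(1)\}$. For $z\in Z$, put $\chi(z)=-1$ if $z\le l$, and $\chi(z)=1$ otherwise. By Hermite interpolation, there exist polynomials $h_1,\dots,h_m$ of degree at most $2k-1$ such that
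$$h_j'(z)=\chi(z),\qquad h_j(z)=\chi(z)q'(z)+L^jz\qquad(z\in Z).$$
For $0<\varepsilon<1$, we define
$$u(X)=\Pi(s)+\sum_{j=1}^m\Big(s\,h_j(x_j)+\frac{s^2}2P(x_j)^2\Big),$$
$$f_\varepsilon(X)=\frac1\varepsilon\sum_{j=1}^mq(x_j)+u(X)+\frac{m\varepsilon-\varepsilon^{5/4}}2\,s^2+\varepsilon^{3/2}\|X\|^d.$$
The degree of $f_\varepsilon$ is $d$.

We denote derivatives of $u$ with respect to $s$ and $x_j$ by the subscripts $s$ and $j$. Then $u_{ij}=0$ for $i\ne j$, and
$$u_{ss}=\sigma(X):=P(s)^2+\sum_jP(x_j)^2,\qquad u_{sj}=h_j'(x_j)+2sP(x_j)P'(x_j).$$
The zero set of $\sigma$ is $Z^n$. For $X\in Z^n$, put $\xi(X)=(\chi(x_1),\dots,\chi(x_m))$. At such a point, $q''(x_j)=1$, $u_{sj}=\chi(x_j)$, and
$$\gamma(X):=u_s(X)-\sum_j\chi(x_j)q'(x_j)=\Pi'(s)+\sum_jL^jx_j.$$

Next, we count the cells of the hyperplanes $\Lambda_X=0$, $X\in Z^n$, where
$$\Lambda_X(a,w)=a-\langle\xi(X),w\rangle-\gamma(X).$$
Distinct $x\in Z^m$ give distinct multiples $\sum_jL^jx_j$ of $L$. The function $\Pi'$ is strictly increasing, and it varies by less than $L$ on $Z$. Hence $\gamma$ is injective on $Z^n$.

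The vector $\xi=(1,\dots,1)$ occurs for $k(k-l)^m$ points $X$. Each of the $m$ vectors with exactly one entry $-1$ occurs for $kl(k-l)^{m-1}$ points. The $n$ corresponding linear forms $a-\langle\xi,w\rangle$ are linearly independent. So we have $n$ families of distinct parallel hyperplanes in independent directions. The number of cells is at least the product of their sizes, which is (3.4).

Choose a closed ball in each cell, let $V$ be their union, and put $S_\varepsilon(a,w)=(a,w/\varepsilon)$. Uniformly for bounded $X$, $\zeta\in\mathbb R^m$ and $(a,w)$, we have
$$\langle S_\varepsilon(a,w)-\nabla f_\varepsilon(X),(1,\varepsilon\zeta)\rangle=a-u_s(X)+\sum_j\zeta_j\big(w_j-q'(x_j)\big)+O(\varepsilon).\tag{3.5}$$
For $X\in Z^n$ and $\zeta=-\xi(X)$, the right-hand side is $\Lambda_X(a,w)+O(\varepsilon)$. For the same $X$ and $\zeta$,
$$\varepsilon^{-1}\nabla^2f_\varepsilon(X)[(1,\varepsilon\zeta)]=m-2m+(m-\varepsilon^{1/4})+O(\varepsilon^{1/2}),$$
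which is negative for small $\varepsilon$. By Proposition 2.1 (ii), the images under $S_\varepsilon$ of any two of the balls are then strictly separated by a hyperplane which does not meet $Q(f_\varepsilon)$. It remains to prove that $S_\varepsilon(V)\subset Q(f_\varepsilon)$ for small $\varepsilon$.

For this we need a lower bound for the Hessian on all of $\mathbb R^n$. Below, $C$ denotes positive constants independent of $X$ and $\varepsilon$. With $\omega_j=1+|x_j|$, comparison of degrees gives
$$\omega_j^{2k}\le Cq''(x_j),\qquad|u_{jj}|\le C(1+s^2)\omega_j^{2k-2},\qquad u_{sj}^2\le C(1+s^2)\omega_j^{4k-2}.$$
Consequently,
$$\sum_j\frac{u_{sj}^2}{q''(x_j)}\le C(1+\|X\|)^{2k}\le C(1+\sigma(X)).\tag{3.6}$$
By Young's inequality with the exponents $k$ and $k/(k-1)$, and since $k\ge3$,
$$|u_{jj}|\le\varepsilon^{3/2}s^{2k}+C\varepsilon^{-3/(2k-2)}\omega_j^{2k}\le\varepsilon^{3/2}s^{2k}+C\varepsilon^{-3/4}q''(x_j).$$
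The Hessian of $\|X\|^d$ is at least $\|X\|^{2k}$ times the identity, so the last term of $f_\varepsilon$ absorbs $\varepsilon^{3/2}s^{2k}$. Hence, for all $X$, $\tau\in\mathbb R$ and $\zeta\in\mathbb R^m$,
$$\frac{\nabla^2f_\varepsilon(X)[(\tau,\varepsilon\zeta)]}{\varepsilon}\ge(1-C\varepsilon^{1/4})\sum_jq''(x_j)\zeta_j^2+2\tau\sum_ju_{sj}\zeta_j+\Big(\frac\sigma\varepsilon+m-\varepsilon^{1/4}\Big)\tau^2.\tag{3.7}$$

Assume that $S_\varepsilon(V)\not\subset Q(f_\varepsilon)$ along a sequence $\varepsilon\to0$. We may suppose that $1-C\varepsilon^{1/4}\ge\frac12$ in (3.7). By Proposition 2.1 (iii), there exist $(a,w)\in V$, $X$ and $Y=(\tau,\varepsilon\zeta)\ne0$, all depending on $\varepsilon$, such that
$$\nabla^2f_\varepsilon(X)[Y]\le0,\qquad\langle S_\varepsilon(a,w)-\nabla f_\varepsilon(X),Y\rangle=0.$$
By (3.7), $\tau\ne0$, and we normalize $\tau=1$. Completing the squares in (3.7) and using (3.6), we obtain
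$$\frac{\sigma(X)}\varepsilon\le2\sum_j\frac{u_{sj}^2}{q''(x_j)}\le C(1+\sigma(X)).$$
Thus $\sigma(X)\to0$. In particular $X$ is bounded, and then $\zeta$ is bounded by (3.7).

Passing to a subsequence, let $X\to\bar X\in Z^n$, $\zeta\to\bar\zeta$ and $(a,w)\to(\bar a,\bar w)\in V$. We drop the nonnegative term $\sigma/\varepsilon$ from (3.7) and take the limit. This gives
$$0\ge\|\bar\zeta\|^2+2\langle\xi(\bar X),\bar\zeta\rangle+m=\|\bar\zeta+\xi(\bar X)\|^2.$$
Hence $\bar\zeta=-\xi(\bar X)$, and (3.5) yields $\Lambda_{\bar X}(\bar a,\bar w)=0$. This contradicts the choice of $V$, and the proof is complete. □

We now show the main result.

**Theorem 3.6.** *Let $n,d\ge1$. Then the following statements hold:*

(i) *if $d$ is odd or $d=2$, then $N(n,d)=1$,*

(ii) *if $d\ge4$ is even, then $N(1,d)=d/2$,*

(iii) *if $d\ge4$ is even, then*
$$\max\{d/8,\,2^{1/4}\}^{n^2}\le N(n,d)\le(6d)^{n^2},$$
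*and the lower bound remains true if only components with nonempty interior are counted.*

*Proof.* We prove (i). For odd $d$, it can also be read off from the description of quasiconvex polynomials in [1]. Since $0\in Q(x_1^d)$, we have $N(n,d)\ge1$. If $d\le2$, then either $f$ is convex, or $f$ is a strictly concave parabola on some line. So $Q(f)$ is $\mathbb R^n$ or empty.

Let $d\ge3$ be odd, and let $f_d$ be the leading form of $f$. If $f_d(y)>0$, then the derivative of $f-\langle v,\cdot\rangle$ along $x+ty$ tends to $+\infty$ as $t\to\pm\infty$. So this restriction is quasiconvex if and only if it is nondecreasing. Lines with such a direction are dense among all lines, and $f$ is continuous. Hence
$$Q(f)=\{v\mid\langle v,y\rangle\le\langle\nabla f(x),y\rangle\text{ for all }x\text{ and all }y\text{ with }f_d(y)>0\},$$
which is convex.

We prove (ii). If the leading coefficient of $f$ is negative, then $Q(f)=\emptyset$. Otherwise, $\{f''<0\}$ has at most $d/2-1$ components, and Theorem 3.1 gives $N(1,d)\le d/2$. Conversely, let $k=d/2-1$ and $g''(s)=\prod_{z=1}^k(s-z)^2$. The points $g'(1)<\dots<g'(k)$ divide $\mathbb R$ into $d/2$ cells, and Lemma 3.3 applies with $m=0$.

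We prove (iii). The upper bound is Theorem 3.2. For $n=1$, the lower bound follows from the proof of (ii). Let $n\ge2$. Theorem 3.4 and (2.1) give the bound $2^{n^2/4}$, which suffices for $d\le8$. For $d>8$, apply Theorem 3.5 with $k=d/2-1$ and $l=\lfloor k/2\rfloor$. Then $k\ge k-l\ge l\ge d/4-1\ge d/8$, and the exponents in (3.4) add up to $n^2$. This gives the bound $(d/8)^{n^2}$. □

**Remark 3.7.** Multiplying the bound $(d/8)^{n^2}$ by the twelfth power of the bound $2^{n^2/4}$, we obtain
$$d^{\,n^2/13}\le N(n,d)\le d^{\,3n^2}$$
for all $n\geq1$ and all even $d\ge4$. Thus $\log N(n,d)$ is of order $n^2\log d$, uniformly in both variables. For quartics, Theorem 3.4 and Proposition 2.3 give the better estimate $N(n,4)\ge2^{(1-o(1))n^2}$.

## 4. Discussions and applications

In this section, we return to the convex hull of $A$, determine one exact value of $N(n,d)$ with $n\geq2$, and study descriptions of $Q(f)$ by polynomial inequalities.

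### 4.1. A-quasiconvexity and convex hulls

By [11, Remark 3.3], an $A$-quasiconvex function need not be $\operatorname{co}A$-quasiconvex. Our results measure this failure.

**Corollary 4.1.** *Let $f$ be an $A$-quasiconvex $C^2$ function on $\mathbb R^n$. Then the following statements hold:*

(i) *if $A$ is connected, then $f$ is $\operatorname{co}A$-quasiconvex,*

(ii) *if $f$ is a polynomial of degree $d\ge1$, then $A$ is a union of at most $N(n,d)$ sets $A_i$ such that $f$ is $\operatorname{co}A_i$-quasiconvex for each $i$.*

*The number $N(n,d)$ in* (ii) *cannot be decreased.*

*Proof.* By Theorem 3.1, the components of $Q(f)$ are convex. A connected set $A\subset Q(f)$ lies in one of them, which proves (i). For (ii), intersect $A$ with the components. For the last assertion, take $f$ with $N(n,d)$ components, and let $A$ contain one point of each. □

### 4.2. Quartics in two variables

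The two pieces in (1.1) are the most possible for a quartic in one variable. In two variables, the answer is as follows.

**Theorem 4.2.** $N(2,4)=7$.

*Proof.* Apply Lemma 3.3 with $g=R$ and $d=4$. By (3.3), the three zeros of (3.2) give the lines
$$a+w=16,\qquad a-w=16,\qquad a=1.$$
They form a triangle, so they have seven cells. Hence $N(2,4)\ge7$.

Conversely, let $f$ be a quartic on $\mathbb R^2$ with some $v\in Q(f)$. By Theorem 3.1 and Proposition 2.2, it suffices to show that $\Omega(f)$ has at most three components.

The leading form $f_4(x)=\lim_{t\to\infty}t^{-4}(f(tx)-\langle v,tx\rangle)$ is quasiconvex and even, hence nonnegative. Then $f_4^{1/4}$ is the gauge of the convex set $\{f_4\le1\}$, so $f_4$ is convex, as is known from [1]. Write
$$\nabla^2f(x)[y]=\langle M(y)(x,1),(x,1)\rangle,$$
where $M(y)$ is a symmetric $3\times3$ matrix whose entries are quadratic forms in $y$. Its upper left $2\times2$ block represents the quadratic form $x\mapsto\nabla^2f_4(x)[y]$, so this block is positive semidefinite.

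Hence each set $\{x\mid(x,y)\in\Omega(f)\}$ is convex. It is nonempty exactly when $y$ belongs to
$$\Theta=\{y\in\mathbb P^1\mid M(y)\text{ is not positive semidefinite}\}.$$
The projection $\Omega(f)\to\Theta$ is open and surjective with connected fibers. So $\Omega(f)$ and $\Theta$ have the same number of components.

Assume that this number is at least four. Then there are eight points of the circle $\mathbb P^1$ which lie alternately in $\Theta$ and outside $\Theta$. For small $\varepsilon>0$, consider $M(y)+\varepsilon\|y\|^2I$. It is positive definite at the four points outside $\Theta$. At the other four, it has a positive definite upper left block and a negative eigenvalue, so its determinant is negative. The determinant is thus a nonzero binary form of degree six with at least eight zeros in $\mathbb P^1$. This is a contradiction. □

### 4.3. Descriptions by polynomial inequalities

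The characterizations in [11] quantify over points of $\mathbb R^n$. For a polynomial $f$, these quantifiers can be eliminated, which gives a test for $v\in Q(f)$ by the signs of finitely many polynomials in $v$. We show that the total degree of such a test may have to be exponential in $n$, even for quartics.

**Corollary 4.3.** *Let $n\ge1$, let $d\ge4$ be even, and put $\kappa=\max\{d/8,2^{1/4}\}$. There exists a polynomial $f$ of degree $d$ on $\mathbb R^n$ with the following property. If membership of $v$ in $Q(f)$ is determined by the signs of nonzero polynomials $p_1(v),\dots,p_r(v)$, then*
$$\sum_{i=1}^r\deg p_i\ge\frac{\kappa^n}2-1.$$

*Proof.* By Theorem 3.6 (iii), we can choose $f$ such that $Q(f)$ has at least $\kappa^{n^2}$ components with nonempty interior. Let $\Delta=p_1\cdots p_r$ and $D=\deg\Delta$. Each component of $\{\Delta\ne0\}$ is contained in $Q(f)$ or disjoint from it. Hence each component of $Q(f)$ with nonempty interior contains a component of $\{\Delta\neq0\}$.

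Apply Lemma 2.4 to $\Delta$ and to $-\Delta$, with all $e_i$ equal to the even number among $D+1$ and $D+2$. It shows that $\{\Delta\ne0\}$ has at most $2(D+1)^n$ components. Therefore $2(D+1)^n\ge\kappa^{n^2}$, and the assertion follows. □

**Remark 4.4.** Theorem 3.6 determines $N(n,d)^{1/n^2}$ up to an absolute constant factor for even $d\ge4$. We have not determined the best constants. In particular, we do not know whether $(\log_2N(n,4))/n^2$ converges. By Theorem 3.2 and Remark 3.7, its limit points lie between $1$ and $\log_215$.

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program. **137** (2013), 453–476.

[2] M. Apetrii, *A dual generalization of convex functions*, Rev. Anal. Numér. Théor. Approx. **36** (2007), 25–38.

[3] M. Avriel, W. E. Diewert, S. Schaible and I. Zang, *Generalized Concavity*, SIAM, Philadelphia, 2010.

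[4] P. Baldi and R. Vershynin, *Polynomial threshold functions, hyperplane arrangements, and random tensors*, SIAM J. Math. Data Sci. **1** (2019), 699–729; arXiv:1803.10868.

[5] S. Basu and A. Rizzie, *Multi-degree bounds on the Betti numbers of real varieties and semi-algebraic sets and applications*, Discrete Comput. Geom. **59** (2018), 553–620.

[6] E. N. Barron, R. Goebel and R. R. Jensen, *Functions which are quasiconvex under linear perturbations*, SIAM J. Optim. **22** (2012), 1089–1108.

[7] B. Bertrand and E. Brugallé, *On the number of connected components of the parabolic curve*, C. R. Math. Acad. Sci. Paris **348** (2010), 287–289.

[8] J.-P. Crouzeix, *Contributions à l'étude des fonctions quasiconvexes*, Thèse d'État, Université de Clermont-Ferrand II, 1977.

[9] A. Gabrielov, N. Vorobjov and T. Zell, *Betti numbers of semialgebraic and sub-Pfaffian sets*, J. London Math. Soc. **69** (2004), 27–43.

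[10] P. D. Khanh and M. Lassonde, *Linear perturbations of quasiconvex functions and convexity*, arXiv:1502.03897, 2015.

[11] D. Kuroiwa, N. Popovici and S. Suzuki, *A-quasiconvexity and its characterizations*, J. Nonlinear Convex Anal. **25** (2024), 2829–2841.

[12] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. **15** (1964), 275–280.

[13] S. Muroga, *Lower bounds of the number of threshold functions and a maximum weight*, IEEE Trans. Electron. Comput. **EC-14** (1965), 136–148.

[14] H. X. Phu and P. T. An, *Stable generalization of convex functions*, Optimization **38** (1996), 309–318.

[15] T. Toda, *Multi-convex sets in real projective spaces and their duality*, arXiv:1005.1852, 2010.

[16] Yu. A. Zuev, *Asymptotics of the logarithm of the number of threshold functions of the algebra of logic*, Soviet Math. Dokl. **39** (1989), 512–513.
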